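\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\Vu}{\overline{V}}
\newcommand{\sidx}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\barr}{bar}

\title{Annealed Stochastic Recursive Inclusions in two timescales:\\ selection among the faster attractors at a sharp threshold}
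\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yaji and Bhatnagar showed that the slower iterate of a two timescale stochastic recursive inclusion with iterate-dependent Markov noise tracks a differential inclusion whose drift is averaged over a global attractor of the faster dynamics. If the faster dynamics has several stable states, this inclusion may be too large to identify the limit. We extend their theorem to recursions whose faster component carries an additional Gaussian term of variance $a(n)\eps(n)$, and we remove their attractor assumptions. Let $\Theta=\liminf\eps(n)\log(a(n)/b(n))$, where $a(n)$ and $b(n)$ are the faster and slower step sizes. We prove that, almost surely, the average involves only those invariant measures of the faster inclusion which pass a flux balance test at level $\Theta$. In the setting of Freidlin and Wentzell the test retains exactly the classes of depth at least $\Theta$, and for large $\Theta$ only the minimizers of the quasi-potential. As an application, a primal-dual scheme is shown to solve the Lagrangian dual of a nonconvex, nonsmooth problem with Markov data. A double well example shows that the threshold in $\Theta$ is exact.
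\end{abstract}

\section{Introduction}

A two timescale stochastic approximation scheme updates a pair $(X_n,Y_n)\in\R^{d_1}\times\R^{d_2}$ with step sizes $a(n)$ and $b(n)=o(a(n))$. Borkar \cite{borkar97} analyzed such schemes for Lipschitz drifts $h_1,h_2$. If, for each frozen $y$, the equation $\dot x=h_1(x,y)$ has a globally asymptotically stable equilibrium $\lambda(y)$, Lipschitz in $y$, then $Y_n$ follows $\dot y=h_2(\lambda(y),y)$. A typical use is to compute $\max_y\min_xL(x,y)$, with the faster iterate doing the inner minimization.

Markov noise was added to this picture in \cite{karmakar}, and set-valued drifts in \cite{ramaswamy}. Yaji and Bhatnagar \cite{yb} treated the two together, in the recursion
\begin{subequations}\label{old}
\begin{align}
Y_{n+1}-Y_n-b(n)M^{(2)}_{n+1}&\in b(n)H_2(X_n,Y_n,S^{(2)}_n),\\
X_{n+1}-X_n-a(n)M^{(1)}_{n+1}&\in a(n)H_1(X_n,Y_n,S^{(1)}_n).
\end{align}
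\end{subequations}
They assume that the averaged faster differential inclusion (DI) has a globally attracting set $\lambda(y)$, with closed graph and linear growth in $y$. We call this the \emph{attractor assumption}. They also impose a Lyapunov stability condition. Their main theorem says that $Y_n$ tracks
\begin{equation}\label{olddi}
\dot y\in\hat H_2(y):=\bigcup_{\mu\in D(y)}\int H_2(x,y,s)\,\mu(dx,ds),
\end{equation}
where $D(y)$ consists of the probability measures on $\lambda(y)\times\mathcal S^{(2)}$ whose second marginal is reproduced by one step of the Markov noise.

Suppose now that $L(\cdot,y)$ is not convex. Then $\lambda(y)$ contains every critical point of $L(\cdot,y)$, and \eqref{olddi} cannot tell a global minimum from a shallow local one. In the example of section \ref{sec:sharp}, the max-min problem has a single solution while \eqref{olddi} has an interval of equilibria.

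\subsection{Contributions of this paper and comparisons with the state of the art}

The closest later work is that of Borkar \cite{borkar25}. For Lipschitz drifts and finite irreducible Markov noise, he drops the attractor assumption and averages the slower drift over all invariant measures of the faster equation. This does not remove the interval of equilibria just mentioned. In \cite[Sec.~5]{borkar25} he raises the question of a Freidlin--Wentzell principle that would select among the invariant measures. He points out that the noise would have to be scaled differently, as in \cite{gelfand}, and leaves the question open. Other recent work addresses hybrid inclusions \cite{crisafulli}, stability \cite{mahadevan}, and finite time bounds for a contractive faster map \cite{singh}.

We prove such a selection principle for the set-valued drifts and the Markov noise of \cite{yb}. We add a Gaussian term of variance $a(n)\eps(n)$ to the faster recursion in \eqref{old} and put
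\[
\Theta:=\liminf_{n\to\infty}\ \eps(n)\log\frac{a(n)}{b(n)}.
\]
\begin{itemize}
\item[(1)] With no assumption on the long run behavior of the faster DI, $Y_n$ almost surely tracks a DI $\dot y\in G_\Theta(y)$ (Theorems \ref{apt} and \ref{limitset}). The sets $G_\Theta(y)$ shrink as $\Theta$ grows. They lie inside the mean fields of \cite{yb} and \cite{borkar25} whenever those are defined.
\item[(2)] If the faster DI is well posed and has finitely many Freidlin--Wentzell classes, only the classes of depth at least $\Theta$ contribute to $G_\Theta$ (Proposition \ref{depth}). For subgradient dynamics these are the wells whose barrier is at least $\Theta/2$ (Proposition \ref{grad}).
\item[(3)] The primal-dual scheme of \cite{yb}, once annealed, solves the dual of a nonconvex problem when $\Theta$ exceeds an explicit constant (Theorem \ref{dual}). In a double well example convergence has probability one for $\Theta\ge1/2$ and probability zero for $0<\Theta<1/2$ (Theorem \ref{sharp}). Hence the constants in (2) and (3) cannot be improved.
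\end{itemize}
The case $\eps\equiv0$ gives back the theorem of \cite{yb}, without its Lyapunov stability condition (Proposition \ref{noanneal}). The main novelty is the case $\Theta>0$. There the selection is caused by the added noise, and the conclusion about the faster iterate holds in time average.

Several ideas come from earlier work. The scaling of the Gaussian term is that of annealed stochastic approximation \cite{gelfand,kushner}. Quasi-potentials and the tree formula are due to Freidlin and Wentzell \cite{fw}, and critical depths go back to \cite{hajek,hwang}. The competition between escape times and the separation of timescales was studied for particular slow-fast diffusions with constant parameters in \cite{freidlin,muratov}. Balance across cuts appears in \cite{schneider}, and in connection with large deviations of invariant measures in \cite{puhalskii}. For averaging over invariant measures see \cite{artstein,faure}. We know of no earlier almost sure selection theorem of this kind for two timescale recursions.

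\subsection{Overview of the analysis and organization of the paper}

The faster iterate is not a Markov process, and the point chosen from $H_1$ may depend on the whole past. There is therefore no stationary law whose small noise limit could be taken. We work instead with the mean occupation measure of $X_n$ over a window that is exponentially long on the faster timescale and short on the slower one. On every sample path, the numbers of passages across a cut in the two directions differ by at most one. Bounding one expected number from below and the other from above gives the balance inequalities. A martingale argument over successive windows then turns bounds in mean into almost sure bounds.

Section \ref{sec:back} collects standard tools. Section \ref{sec:rec} gives the assumptions and defines $G_\Theta$, which is studied in section \ref{sec:mean}. The recursion is analyzed in section \ref{sec:anal}. The application and the sharpness result are in section \ref{sec:app}. Two auxiliary proofs are placed in the appendices.

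\section{Background}\label{sec:back}

We write $d=d_1+d_2$ and $z=(x,y)$. The closed ball of radius $R$ about the origin of $\R^{d_1}$ is $B_R$. Distances between paths on a bounded interval are taken in the supremum norm.

\subsection{Set-valued maps and integration}

A set-valued map is called \emph{Marchaud} if it has non-empty compact convex values, a closed graph and at most linear growth. If it has a further argument in a compact space, the growth bound is uniform in that argument. The integral $\int F\,d\nu$ is the set of all $\int f\,d\nu$, where $f$ is integrable and $f\in F$ holds $\nu$-almost everywhere.

\subsection{Differential inclusions and their limit sets}

Let $F$ be Marchaud. A \emph{control} is a function $u\in L^2([0,T],\R^{d_1})$, and its \emph{action} is $I(u)=\frac12\int_0^T|u|^2$. A \emph{$u$-solution} is an absolutely continuous path with $\dot x\in F(x)+u$ a.e. A \emph{solution} is a $0$-solution. We use the following standard facts \cite{aubin}.
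\begin{itemize}
\item[(F1)] The $u$-solutions from a given point form a non-empty equicontinuous family. If $I(u_j)\to0$, any sequence of $u_j$-solutions in $B_R$ has a subsequence converging to a solution, uniformly on bounded intervals.
\item[(F2)] Two points $x,x'$ of a bounded set can be joined by a $u$-solution with $I(u)\le C|x-x'|$, where $C$ depends only on the set. (Follow the segment at unit speed.)
\end{itemize}
An \emph{invariant measure} is a compactly supported probability measure which is the law of $x(0)$ under a shift invariant probability measure on the solutions defined on $[0,\infty)$. For a Lipschitz equation this is the usual notion.

Following \cite{bhs}, a compact set $L$ is \emph{internally chain transitive} for a DI if the following holds for all $p,p'\in L$ and $\eta,T>0$. There are finitely many solution pieces in $L$, each of duration greater than $T$, such that the first starts within $\eta$ of $p$, each later one starts within $\eta$ of the end of its predecessor, and the last ends within $\eta$ of $p'$.

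\subsection{Two probability estimates}

Let $\mathsf B$ be a standard Brownian motion on a bounded interval, and let $\mathcal C_q$ be the compact set of paths $\int_0^\cdot u$ with $I(u)\le q$. Schilder's theorem \cite[Thm.~5.2.3]{dz} gives, for $\eta>0$ and as $\eps\to0$,
\begin{equation}\label{schilder}
e^{q/\eps}\,\PP\big(\dist(\sqrt\eps\,\mathsf B,\mathcal C_q)\ge\eta\big)\to0,\qquad
e^{q/\eps}\,\PP\Big(\Big\|\sqrt\eps\,\mathsf B-\int_0^\cdot u\Big\|<\eta\Big)\to\infty\quad\text{if }I(u)<q.
\end{equation}
For martingale differences with $|D_k|\le c_k$, the Azuma--Hoeffding inequality reads
\begin{equation}\label{azuma}
\PP\Big(\max_m\Big|\sum_{k\le m}D_k\Big|\ge\eta\Big)\le2\exp\Big(-\frac{\eta^2}{2\sum_kc_k^2}\Big).
\end{equation}

\section{Recursion and assumptions}\label{sec:rec}

All random sequences are adapted to one filtration $\{\F_n\}$. With $Z_n=(X_n,Y_n)$, the recursion is
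\begin{subequations}\label{rec}
\begin{align}
Y_{n+1}&=Y_n+b(n)\big(h^{(2)}_n+M^{(2)}_{n+1}\big),\\
X_{n+1}&=X_n+a(n)\big(h^{(1)}_n+M^{(1)}_{n+1}\big)+\sqrt{a(n)\eps(n)}\,\xi_{n+1},
\end{align}
\end{subequations}
where $h^{(i)}_n\in H_i(Z_n,S^{(i)}_n)$. The choice of $h^{(i)}_n$ is arbitrary and need only be $\F_{n+1}$-measurable. The first eight assumptions are those of \cite{yb}, with the Markov property read relative to $\{\F_n\}$.
\begin{description}
\item[(A1), (A2)] For $i=1,2$, $\mathcal S^{(i)}$ is a compact metric space and $H_i$ is a Marchaud map from $\R^d\times\mathcal S^{(i)}$ to subsets of $\R^{d_i}$.
\item[(A3), (A4)] For $i=1,2$, the law of $S^{(i)}_{n+1}$ given $\F_n$ is $\Pi^{(i)}(Z_n,S^{(i)}_n)$, where $\Pi^{(i)}$ is weakly continuous.
\item[(A5)] The deterministic sequences $a(n),b(n)\in(0,1]$ are non-increasing and square summable, their sums diverge, and $\rho(n):=b(n)/a(n)\to0$.
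\item[(A6), (A7)] For $(i,c)=(1,a)$ and $(i,c)=(2,b)$, almost surely, for every $T>0$,
\[
\lim_{n\to\infty}\ \sup\Big\{\Big|\sum_{k=n}^{m}c(k)M^{(i)}_{k+1}\Big|:\ m\ge n,\ \sum_{k=n}^{m-1}c(k)\le T\Big\}=0.
\]
\item[(A8)] Almost surely $\sup_n|Z_n|<\infty$.
\end{description}
The Gaussian term is not required to satisfy (A6). It is governed by the next two assumptions.
\begin{description}
\item[(B1)] $\xi_{n+1}$ is a standard Gaussian vector independent of $\F_n$.
\item[(B2)] The deterministic sequence $\eps(n)\ge0$ is non-increasing and tends to $0$. The ratio $\rho(n)$ is non-increasing, and $\sum_nb(n)\rho(n)^p<\infty$ for some $p>0$. If $\Theta:=\liminf_n\eps(n)\log(1/\rho(n))$ is positive, then $a(n)/\eps(n)\to0$.
\end{description}
For instance, (A5) and (B2) hold, with $\Theta=c(\beta-\alpha)$, for
\begin{equation}\label{sched}
a(n)=(n+2)^{-\alpha},\quad b(n)=(n+2)^{-\beta},\quad\eps(n)=\frac c{\log(n+2)},\qquad\tfrac12<\alpha<\beta\le1,\quad c>0.
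\end{equation}

Let $D^{(i)}(z)$ be the set of stationary laws of the kernel $\Pi^{(i)}(z,\cdot)$, and put
\[
\bar H_i(z):=\bigcup_{\mu\in D^{(i)}(z)}\int H_i(z,s)\,\mu(ds).
\]
The map $\bar H_1$ is Marchaud \cite[Sec.~4]{yb}. The \emph{faster DI at $y$} is
\begin{equation}\label{fastdi}
\dot x\in\bar H_1(x,y).
\end{equation}

\begin{definition}[decomposition]
A decomposition at $y$ is a family of disjoint non-empty compact sets $K_1,\dots,K_N$ such that every solution of \eqref{fastdi} which is bounded on $[0,\infty)$ converges to $\bigcup_kK_k$. We write $O^r_k$ for the open $r$-neighborhood of $K_k$, and $O^r=\bigcup_kO^r_k$.
\end{definition}

A control need not determine the path, so each transition has two costs. For $k\ne l$ we define them as follows.
\begin{itemize}
\item $\Vl_{kl}$ is the infimum of $I(u)$ over controls, of any duration, for which \emph{some} $u$-solution of \eqref{fastdi} goes from $K_k$ to $K_l$.
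\item $\Vu_{kl}\in[0,\infty]$ is the infimum of the numbers $q$ with this property: for each $x\in K_k$ and $r>0$ there is a control with $I(u)<q$ such that \emph{every} $u$-solution from $x$ meets $O^r_l$.
\end{itemize}

\begin{definition}[selected sets]
A vector $w\in[0,\infty]^N$ is \emph{$\Theta$-balanced} if, for each non-empty proper subset $A$ of $\{1,\dots,N\}$,
\begin{equation}\label{balance}
\min_{k\in A,\,l\notin A}\big(w_k+\Vu_{kl}\big)\ \ge\ \Theta\wedge\min_{k\in A,\,l\notin A}\big(w_l+\Vl_{lk}\big).
\end{equation}
The set $K_k$ is \emph{selected} if $w_k=0$ for some $\Theta$-balanced $w$.
\end{definition}

One should think of $e^{-w_k/\eps}$ as the fraction of time spent near $K_k$. Then \eqref{balance} says that the guaranteed flux out of $A$ must be matched by a possible flux into $A$, unless it amounts to at most about one passage per unit of slower time.

For each decomposition at $y$ take the union of its selected sets, and let $\lambda_\Theta(y)$ be the intersection of these unions. If there is no decomposition, put $\lambda_\Theta(y)=\R^{d_1}$. Any single decomposition thus gives an upper bound for the closed set $\lambda_\Theta(y)$. Let $\I_\Theta(y)$ be the set of invariant measures of \eqref{fastdi} carried by $\lambda_\Theta(y)$. The main result of the paper is that the slower iterates almost surely track
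\begin{equation}\label{slowdi}
\dot y\in G_\Theta(y):=\bigcup_{\nu\in\I_\Theta(y)}\int\bar H_2(x,y)\,\nu(dx).
\end{equation}
No regularity in $y$ of the decompositions, the costs or $G_\Theta$ is assumed.

\section{Mean fields and their properties}\label{sec:mean}

In this section $y$ is fixed and solutions refer to \eqref{fastdi}. Given $R$, let $\Sigma_{q,T}$ be the set of paths $[0,T]\to B_R$ that are $u$-solutions for some $u$ with $I(u)\le q$.

\begin{lemma}[basic properties]\label{basic}
\leavevmode
\begin{itemize}
\item[(i)] Every invariant measure is carried by $\bigcup_kK_k$, for every decomposition.
\item[(ii)] The measures in $\I_\Theta(y)$ that are carried by $B_R$ form a compact convex set.
\item[(iii)] Under the attractor assumption, $G_\Theta(y)\subseteq\overline{\mathrm{co}}\bigcup_{x\in\lambda(y)}\bar H_2(x,y)\subseteq\hat H_2(y)$.
\end{itemize}
\end{lemma}
\begin{proof}
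If an invariant measure is carried by $B_R$, then almost every path of the associated stationary process stays in $B_R$, and so converges to $\bigcup_kK_k$. The law of $\dist(x(t),\bigcup_kK_k)$ does not depend on $t$. This gives (i).

By (F1) the solutions in $B_R$ form a compact space. The shift invariant laws on it form a compact convex set, and $\lambda_\Theta(y)$ is closed. This gives (ii).

For (iii), note that $\lambda(y)$ alone is a decomposition, so (i) gives the first inclusion. If $x\in\lambda(y)$ and $\mu\in D^{(2)}(x,y)$, then $\delta_x\otimes\mu\in D(y)$. The second inclusion follows because $\hat H_2(y)$ is compact and convex \cite[Sec.~3]{yb}.
\end{proof}

\begin{lemma}[long excursions]\label{excursion}
Fix a decomposition and numbers $R,r,\Delta>0$ and $q\ge0$. There is a multiple $T$ of $\Delta$ such that every path in $\Sigma_{q,T}$ lies in $O^r$ at one of the times $\Delta,2\Delta,\dots,T$.
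\end{lemma}
\begin{proof}
Otherwise, for each $m$ there is a path violating the claim with $T=(m^2+1)\Delta$. Cut $[\Delta,T]$ into $m$ pieces of length $m\Delta$. One of them has action at most $q/m$. By (F1), a subsequence of these pieces converges to a solution $[0,\infty)\to B_R$ that is outside the open set $O^r$ at every multiple of $\Delta$. This contradicts the definition of a decomposition.
\end{proof}

Let $V(x,x')$ be the infimum of the actions of controlled solutions from $x$ to $x'$. Call a decomposition \emph{exact} if $V=0$ on each $K_k\times K_k$ and $u$-solutions are determined by $u$ and the initial point. The latter holds if $\bar H_1(\cdot,y)$ is locally one-sided Lipschitz. For an exact decomposition, concatenation of controls shows that $\Vl_{kl}=\Vu_{kl}=:V_{kl}$, and this number is finite by (F2).

Put $\Phi_w(A)=\min_{k\in A,l\notin A}(w_k+V_{kl})$, with $\min\emptyset=\infty$. Fix any $U\in\R^N$ such that
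\begin{equation}\label{U}
\Phi_U(A)=\Phi_U(A^c)\quad\text{for all }A.
\end{equation}
The Freidlin--Wentzell quasi-potential is such a vector. It is defined by letting $U_k$ be the least total cost of a spanning tree directed towards $k$. Indeed, by the Markov chain tree formula \cite[Ch.~6, Lemma~3.1]{fw}, the chain with jump rates $e^{-V_{kl}/\eps}$ has stationary weights $e^{-(U_k-\min U+o(1))/\eps}$. Its stationary fluxes out of and into $A$ are equal, which gives \eqref{U}.

Call $U_i+V_{il}$ the \emph{height} of the edge $(i,l)$. The height of a chain of edges is the largest height of its edges. The \emph{depth} $\mathsf d_k$ is the least height of a chain from $k$ to some $l$ with $U_l<U_k$, minus $U_k$. It is infinite exactly when $k$ minimizes $U$.

\begin{proposition}[depth]\label{depth}
In an exact decomposition, $K_k$ is selected if and only if $\mathsf d_k\ge\Theta$.
\end{proposition}
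\begin{proof}
Let $w$ be $\Theta$-balanced with $w_k=0$, and put $A=\{i:w_i\le U_i-U_k\}$. This set contains $k$ and no $l$ with $U_l<U_k$. If $A^c$ is empty, then $\mathsf d_k=\infty$. Otherwise
\[
\Phi_w(A)\le\Phi_U(A)-U_k=\Phi_U(A^c)-U_k<\Phi_w(A^c).
\]
So \eqref{balance} forces $\Phi_w(A)\ge\Theta$, and hence $\Phi_U(A)\ge U_k+\Theta$. Every chain from $k$ to an index with smaller $U$ leaves $A$. Thus $\mathsf d_k\ge\Theta$.

Conversely, let $\mathsf d_k\ge\Theta$. Let $E$ consist of $k$ and the indices reachable from it by edges of height less than $U_k+\Theta$. Then $U\ge U_k$ on $E$. Put $w=U-U_k$ on $E$ and $w=\infty$ elsewhere. Edges leaving $E$ have height at least $U_k+\Theta$, and by \eqref{U} so do edges entering $E$. Therefore, for any $A$ and with $A'=A\cap E$,
\[
\Theta\wedge\Phi_w(A)=\Theta\wedge\big(\Phi_U(A')-U_k\big)=\Theta\wedge\big(\Phi_U((A')^c)-U_k\big)=\Theta\wedge\Phi_w(A^c).
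\]
So $w$ is $\Theta$-balanced, and $w_k=0$.
\end{proof}

In particular, once $\Theta$ exceeds all finite depths, only the minimizers of the quasi-potential contribute to $G_\Theta(y)$.

A function $f$ is \emph{weakly convex} if $f+C|\cdot|^2$ is convex for some $C$. Then $-\partial f$ is one-sided Lipschitz. Also, along any absolutely continuous path, for a.e.\ $t$ we have $\frac d{dt}f(x(t))=\langle g,\dot x(t)\rangle$ for all $g\in\partial f(x(t))$; see \cite[Lemme~3.3]{brezis}. Define the \emph{barrier} $\barr(x)$ as the infimum of $\max_\gamma f-f(x)$ over continuous paths $\gamma$ from $x$ to a point where $f<f(x)$. It is infinite at global minimizers.

\begin{proposition}[subgradient dynamics]\label{grad}
Let $\bar H_1(\cdot,y)=-\partial f$, where $f$ is weakly convex and coercive. Suppose that the critical set $\{x:0\in\partial f(x)\}$ has finitely many components, each connected by rectifiable paths. Then these components form an exact decomposition, $U_k=2f(K_k)$ satisfies \eqref{U}, and $\mathsf d_k=2\barr(x)$ for $x\in K_k$. Consequently
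\[
\lambda_\Theta(y)\subseteq\{x:\ 0\in\partial f(x),\ \barr(x)\ge\Theta/2\}.
\]
\end{proposition}
\begin{proof}
By the chain rule $f$ is constant on each component, so the components are compact. A path inside a component is a $u$-solution with $u=\dot x$. Traversing it slowly shows that $V=0$ there. Along solutions $\frac d{dt}f=-|\dot x|^2$, so every limit of time shifts of a solution is a constant solution. Thus solutions converge to the critical set, and the decomposition is exact.

Let $\dot x=-g+u$ on $[0,T]$ with $g\in\partial f(x)$. The reversed path is a controlled solution whose control is the time reversal of $\tilde u=g-\dot x$. We have
\begin{equation}\label{reverse}
I(u)-I(\tilde u)=2\int_0^T\langle g,\dot x\rangle\,dt=2f(x(T))-2f(x(0)).
\end{equation}
Hence $2f(x)+V(x,x')$ is symmetric in $x$ and $x'$, which gives \eqref{U}. Applied to initial pieces, \eqref{reverse} also shows that $2f\le2f(x(0))+I(u)$ along the path. Realizing the edges of a chain by nearly optimal paths, we get $2\barr(x)\le\mathsf d_k$.

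For the opposite inequality, take a path $\gamma$ as in the definition of $\barr(x)$. Choose points $p_0=x,p_1,\dots,p_m$ along it, with $p_m$ its end point and $|p_{i+1}-p_i|\le\eta$. The solution from $p_i$ converges to some $K_{k_i}$, where $k_0=k$ and $U_{k_m}<U_k$. By (F2), $V(p_i,x')=0$ for $x'\in K_{k_i}$. By symmetry, $U_{k_i}+V(x',p_i)=2f(p_i)$. So whenever $k_i\ne k_{i+1}$, going through $p_i$ and $p_{i+1}$ shows that the edge $(k_i,k_{i+1})$ has height at most $2\max_\gamma f+C\eta$. Letting $\eta\to0$ gives $\mathsf d_k\le2\barr(x)$. The last claim follows from Proposition \ref{depth}.
\end{proof}

The condition on the critical set holds if that set is finite. It also holds if $f$ is semialgebraic, since the critical set is then semialgebraic \cite[Ch.~2]{bcr}.

\section{Recursion analysis}\label{sec:anal}

Unless stated otherwise, (A1)--(A8), (B1) and (B2) are in force. The indices corresponding to faster time $t$ and to slower time $t$ are
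\[
[t]=\max\Big\{n:\sum_{k<n}a(k)\le t\Big\},\qquad\sidx t=\max\Big\{n:\sum_{k<n}b(k)\le t\Big\}.
\]
For $i=1,2$, fix a countable dense subset $\mathcal G_i$ of $C_0(\R^d\times\mathcal S^{(i)})$ consisting of Lipschitz functions. Write $\Pi^{(i)}g(z,s)=\int g(z,s')\,\Pi^{(i)}(z,s)(ds')$. For $g\in\mathcal G_1$ put
\[
m^g_1(t,T)=\max_{[t]\le m\le[t+T]}\Big|\sum_{k=[t]}^{m-1}a(k)\Big(g(Z_k,S^{(1)}_{k+1})-\Pi^{(1)}g(Z_k,S^{(1)}_k)\Big)\Big|.
\]
Define $m_2^g$ in the same way, using $b$, $\sidx\cdot$, $S^{(2)}$ and $\Pi^{(2)}$. The summands are martingale differences. By square summability, $m^g_i(t,T)\to0$ almost surely as $t\to\infty$. By \eqref{azuma}, for some $c'=c'(g,T,\eta)>0$,
\begin{equation}\label{markov}
\PP\big(m_1^g(t,T)\ge\eta\mid\F_{[t]}\big)\le2e^{-c'/a([t])}.
\end{equation}

The next lemma is deterministic. It is a variant of the occupation measure argument of \cite{borkar06,yb}, and is proved in appendix \ref{app:avg}.

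\begin{lemma}[averaging]\label{avg}
Let $i\in\{1,2\}$, $T>0$ and $t_j\to\infty$. Put $k_j(s)=[t_j+s]$ if $i=1$, and $k_j(s)=\sidx{t_j+s}$ if $i=2$. Evaluate the $j$th window at a sample point $\omega_j$. Suppose that on these windows the $Z_k$ are uniformly bounded, $\max_k|Z_{k+1}-Z_k|\to0$, and $m^g_i(t_j,T)\to0$ for all $g\in\mathcal G_i$. Then, along a subsequence,
\[
ds\,\delta_{Z_{k_j(s)}}(dz)\to ds\,\sigma_s(dz)\ \text{ weakly},\qquad\int_0^\cdot h^{(i)}_{k_j(s)}\,ds\to\int_0^\cdot\bar h(s)\,ds\ \text{ uniformly on }[0,T],
\]
where $\bar h(s)\in\int\bar H_i\,d\sigma_s$ for a.e.\ $s$.
\end{lemma}

\subsection{Faster timescale recursion analysis}

In this subsection time means faster time. We write $X(t)=X_{[t]}$, $Y(t)=Y_{[t]}$, $\eps_t=\eps([t])$ and $\rho_t=\rho([t])$. We also put
\[
X^t(s)=X(t+s),\qquad W^t(s)=\sum_{k=[t]}^{[t+s]-1}\sqrt{a(k)\eps(k)}\,\xi_{k+1}.
\]
To express (A6) through an adapted quantity, let $e_0=0$ and $e_{n+1}=(1-a(n))e_n+a(n)M^{(1)}_{n+1}$. Then
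\begin{equation}\label{filter}
\sum_{k=n}^{m-1}a(k)M^{(1)}_{k+1}=e_m-e_n+\sum_{k=n}^{m-1}a(k)e_k.
\end{equation}
Moreover $e_n\to0$ almost surely. To see this, let $n'$ be the first index with $\sum_{k=n}^{n'-1}a(k)\ge1$. Summation by parts and (A6) give $|e_m|\le|e_n|\prod_{k=n}^{m-1}(1-a(k))+o(1)$, uniformly in $n\le m\le n'$. At $m=n'$ the product is at most $\exp(-1)$.

Fix $y$ and $R$. A time $t$ is called \emph{$\delta$-tame} if
\[
|X(t)|\le R,\qquad|Y(t)-y|\le\delta,\qquad|e_{[t]}|\le\delta.
\]
Let $\T_\delta(t,T)$ be the event that all times in $[t,t+T]$ are $\delta$-tame. Let $\Sigma(x,u)$ be the set of $u$-solutions of \eqref{fastdi} from $x$.

\begin{lemma}[transition estimates]\label{est}
Fix $T,\eta>0$, $q\ge0$, a point $x$ and a control $u$ on $[0,T]$. For all sufficiently small $\delta>0$ and all $t\ge1/\delta$,
\begin{itemize}
\item[(i)] $\PP\big(\T_\delta(t,T),\ \dist(X^t,\Sigma_{0,T})\ge\eta\mid\F_{[t]}\big)\le\eta$.
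\end{itemize}
If moreover $\Theta>0$ and $\eps_{t+T}\ge(1-\delta)\eps_t$, then
\begin{itemize}
\item[(ii)] $\PP\big(\T_\delta(t,T),\ \dist(X^t,\Sigma_{q,T})\ge\eta\mid\F_{[t]}\big)\le e^{-q/\eps_t}$;
\item[(iii)] provided $I(u)<q$, on the event $\{|X(t)-x|\le\delta\}$,
\[
\PP\big(\T_\delta(t,T)\text{ fails, or }\dist(X^t,\Sigma(x,u))<\eta\mid\F_{[t]}\big)\ge e^{-q/\eps_t}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
We start with a deterministic observation. Let $t_j\to\infty$, $\delta_j\to0$ and $\omega_j\in\T_{\delta_j}(t_j,T)$. Suppose that at these sample points $m_1^g(t_j,T)\to0$ for all $g\in\mathcal G_1$, and $W^{t_j}\to\int_0^\cdot u'$ uniformly for some control $u'$. By \eqref{filter},
\[
X^{t_j}(s)=X(t_j)+\int_0^sh^{(1)}_{[t_j+s']}\,ds'+\int_0^su'+o(1)
\]
uniformly on $[0,T]$, and the $h^{(1)}_k$ involved are bounded. So a subsequence of $X^{t_j}$ converges uniformly to a continuous path $x(\cdot)$ in $B_R$. Lemma \ref{avg} applies with $\sigma_s=\delta_{(x(s),y)}$ and shows that $x(\cdot)$ is a $u'$-solution.

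Enumerate $\mathcal G_1=\{g_1,g_2,\dots\}$. For $\eta'>0$ let $\mathcal A$ be the event that $m_1^{g_i}(t,T)\le\eta'$ for all $i\le1/\eta'$. Arguing by contradiction from the observation and the compactness of $\mathcal C_q$, we find $\eta'>0$ such that, for $t\ge1/\eta'$ and on $\T_{\eta'}(t,T)\cap\mathcal A$,
\begin{align*}
\dist(W^t,\mathcal C_q)\le\eta'&\ \Longrightarrow\ \dist(X^t,\Sigma_{q,T})<\eta,\\
|X(t)-x|\le\eta'\ \text{ and }\ \Big\|W^t-\int_0^\cdot u\Big\|\le\eta'&\ \Longrightarrow\ \dist(X^t,\Sigma(x,u))<\eta.
\end{align*}
The path $W^t$ is independent of $\F_{[t]}$ and tends to $0$ in probability. Together with \eqref{markov} and the first implication for $q=0$, this proves (i).

Under the additional hypotheses, $W^t$ has the law of $\sqrt{\eps_t}\,\mathsf B\circ\chi$. Here $\chi:[0,T]\to[0,T+1]$ is deterministic and $|\chi(s)-s|\le a([t])+\delta(T+1)$. Extend $u$ by zero to $[0,T+1]$. The family $\mathcal C_q$ is equicontinuous. So for small $\delta$, if $\sqrt{\eps_t}\,\mathsf B$ is within $\eta'/2$ of a member of $\mathcal C_q$ on $[0,T+1]$, then $\sqrt{\eps_t}\,\mathsf B\circ\chi$ is within $\eta'$ of the same member on $[0,T]$. Finally, $\PP(\mathcal A^c\mid\F_{[t]})=o(e^{-q/\eps_t})$ by \eqref{markov}, because $a(n)/\eps(n)\to0$. Parts (ii) and (iii) now follow from \eqref{schilder}.
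\end{proof}

We now pass to long windows. If $\Theta>0$, choose a parameter $\theta\in(0,\Theta)$ and put $\tau(t)=e^{\theta/\eps_t}$. In this case $t$ is called \emph{regular} if $1/\eps_{t+\tau(t)}\le1/\eps_t+1$. If $\Theta=0$, put $\tau(t)=\rho_t^{-1/2}$, call every $t$ regular, and ignore $\theta$. In both cases let $\zeta(t)$ be the smaller of $t+\tau(t)$ and the first time in $[t,\infty)$ that is not $\delta$-tame.

\begin{proposition}[mean occupation]\label{occ}
Let $\varphi\ge0$ be continuous on $B_R$ and let $\kappa>0$. Suppose that
\begin{equation}\label{test}
\int\varphi\,d\nu<\kappa\quad\text{for all }\nu\in\I_\Theta(y)\text{ carried by }B_R.
\end{equation}
Then $\theta$ and $\delta$ can be chosen so that, for every regular $t\ge1/\delta$,
\[
\EE\Big[\int_t^{\zeta(t)}\varphi(X(s))\,ds\ \Big|\ \F_{[t]}\Big]\le\kappa\,\tau(t)\quad\text{a.s.}
\]
\end{proposition}
\begin{proof}
Suppose not. Take $\delta_j=1/j$ and, if $\Theta>0$, $\theta_j\uparrow\Theta$. There are regular times $t_j\ge j$ and events of positive probability in $\F_{[t_j]}$ on which the bound fails. Let $\EE_j$ denote expectation conditional on the $j$th event. Write $\tau_j=\tau(t_j)$, $\zeta_j=\zeta(t_j)$ and $\eps_j=\eps_{t_j}$. The measures
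\[
\pi_j(\cdot)=\frac1{\tau_j}\,\EE_j\int_{t_j}^{\zeta_j}\one\{X(s)\in\cdot\}\,ds
\]
on $B_R$ have mass at most one. Along a subsequence they converge to some $\pi$ with $\int\varphi\,d\pi\ge\kappa$. Its normalization $\nu$ also satisfies $\int\varphi\,d\nu\ge\kappa$. We shall contradict \eqref{test} by showing that $\nu\in\I_\Theta(y)$.

\emph{Step 1: invariance.} Define measures $\Gamma_j$ on the Skorokhod space of paths on $[0,\infty)$ by the same formula, with $X^s$ in place of $X(s)$. Times within $T$ of $\zeta_j$ contribute mass at most $T/\tau_j\to0$. So Lemma \ref{est}(i) gives, for all $T$ and $\eta$,
\[
\limsup_j\ \Gamma_j\big(\dist(\cdot\,|_{[0,T]},\Sigma_{0,T})\ge\eta\big)\le\eta.
\]
Each $\Sigma_{0,T}$ is a compact set of continuous paths. Hence $\{\Gamma_j\}$ is tight, and any limit $\Gamma$ is carried by the solutions in $B_R$. A time shift by $s$ changes $\Gamma_j$ by at most $2s/\tau_j$ in total variation, so $\Gamma$ is shift invariant. Its marginal at time $0$ is $\pi$. Thus $\nu$ is invariant.

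If $\Theta=0$, all sets of every decomposition are selected, and Lemma \ref{basic}(i) completes the proof. So let $\Theta>0$ and fix a decomposition. Below, radii are reciprocals of integers, small enough for the $O^r_k$ to be disjoint. After passing to a further subsequence, the limits
\[
w^r_k=\lim_j\big(-\eps_j\log\pi_j(O^r_k)\big)\in[0,\infty]
\]
exist for all $k$ and $r$. They increase to limits $w_k$ as $r\downarrow0$. If $\nu(K_k)>0$, then $\liminf_j\pi_j(O^r_k)>0$ for all $r$, and so $w_k=0$. By Lemma \ref{basic}(i), it remains to show that $w$ is $\Theta$-balanced.

Fix a non-empty proper set $A$ of indices. Fix $k\in A$ and $l\notin A$ with $\Vu_{kl}<\infty$, numbers $q>\Vu_{kl}$ and $\theta\in(0,\Theta)$, and a radius $r$. By regularity, $1/\eps_j\le1/\eps_s\le1/\eps_j+1$ for $s\in[t_j,t_j+\tau_j]$. So for large $j$, Lemma \ref{est}(ii) and (iii) apply on subintervals of this window of any fixed length.

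\emph{Step 2: passages out of $A$.} For each $x\in K_k$ choose a control $u_x$ with $I(u_x)<q$ such that every path in $\Sigma(x,u_x)$ meets $O_l^{r/3}$. Lemma \ref{est}(iii), with $\eta=r/3$, provides a number $\delta_x$. Finitely many of the open balls with center $x$ and radius $\delta_x$ cover $K_k$. They then cover $O^{r'}_k$ for some $r'\le r$. By equicontinuity there is $\Delta>0$ such that each path in the corresponding families $\Sigma(x,u_x)$ lies in $O_l^{2r/3}$ at some multiple of $\Delta$. Let $T$ be a multiple of $\Delta$ exceeding the durations of these finitely many controls.

Call $s\in[t_j,\zeta_j)$ \emph{successful} if $X(s)\in O_k^{r'}$ and one of the following holds: $\zeta_j\le s+T$, or $X$ lies in $O^r_l$ at one of the times $s+\Delta,\dots,s+T$. For large $j$, on the event $\{s<\zeta_j,\ X(s)\in O^{r'}_k\}$, the probability of success given $\F_{[s]}$ is at least $e^{-q}e^{-q/\eps_j}$. This is trivial if $s+T\ge t_j+\tau_j$, and otherwise it follows from Lemma \ref{est}(iii).

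For an offset $\upsilon\in[0,\Delta)$, sample $X$ at the times $t_j+\upsilon+m\Delta<\zeta_j$, $m\ge0$. Delete the samples outside $O^r$, and label each remaining sample $A$ or $A^c$ according to the neighborhood containing it. Let $n^+(\upsilon)$ count the changes of label from $A$ to $A^c$, and $n^-(\upsilon)$ those from $A^c$ to $A$. Then
\begin{equation}\label{count}
n^+(\upsilon)\le n^-(\upsilon)+1.
\end{equation}
Each successful sampling time is followed, within time $T$, by $\zeta_j$ or by the completion of a change from $A$ to $A^c$. So there are at most $(T/\Delta)(n^+(\upsilon)+1)$ successful sampling times. Integrating over $\upsilon$ and taking expectations, we get
\begin{equation}\label{out}
\tau_j\,\pi_j(O^{r'}_k)\,e^{-q}e^{-q/\eps_j}\le\frac T\Delta\int_0^\Delta\EE_j\big[n^+(\upsilon)+1\big]\,d\upsilon.
\end{equation}

\emph{Step 3: passages into $A$.} By (F2) there is a constant $C$, independent of $r$, with the following property. For $i\notin A$, every controlled solution from $O^{2r}_i$ to $\bigcup_{k'\in A}O^{2r}_{k'}$ has action greater than
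\[
q_i:=\min_{k'\in A}\Vl_{ik'}-Cr.
\]
By Lemma \ref{excursion}, choose a multiple $T'$ of $\Delta$ such that each path in $\Sigma_{\theta,T'}$ lies in $O^{r/2}$ at one of the times $\Delta,\dots,T'$.

A change from $A^c$ to $A$ starts at a sampling time $s$ with $X(s)\in O^r_i$ for some $i\notin A$. At most $T'/\Delta$ sampling times satisfy $\zeta_j\le s+T'$. For any other such $s$, the event $\T_{\delta_j}(s,T')$ occurs and one of two things happens.
\begin{itemize}
\item The path $X^s$ meets $\bigcup_{k'\in A}O^r_{k'}$ by time $T'$. If $q_i\ge0$, this implies $\dist(X^s,\Sigma_{q_i,T'})\ge r/2$.
\item The path $X^s$ is outside $O^r$ at all the times $\Delta,\dots,T'$. This implies $\dist(X^s,\Sigma_{\theta,T'})\ge r/2$.
\end{itemize}
By Lemma \ref{est}(ii), for large $j$ the probabilities of these two events given $\F_{[s]}$ are at most $e^{-q_i/\eps_j}$ and $e^{-\theta/\eps_j}$. The first bound is trivial when $q_i<0$. Hence
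\begin{equation}\label{in}
\int_0^\Delta\EE_j\,n^-(\upsilon)\,d\upsilon\le T'+\tau_je^{-\theta/\eps_j}+\tau_j\sum_{i\notin A}\pi_j(O_i^r)\,e^{-q_i/\eps_j}.
\end{equation}

\emph{Step 4: balance.} For large $j$ we have $1/\tau_j\le e^{-\theta/\eps_j}$. So \eqref{count}--\eqref{in} give, with $C'$ independent of $j$,
\[
\pi_j(O^{r'}_k)\,e^{-q/\eps_j}\le C'\Big(e^{-\theta/\eps_j}+\sum_{i\notin A}\pi_j(O^r_i)\,e^{-q_i/\eps_j}\Big).
\]
Applying $-\eps_j\log$ and letting $j\to\infty$, we obtain
\[
w_k+q\ \ge\ w^{r'}_k+q\ \ge\ \theta\wedge\min_{i\notin A}\big(w^r_i+q_i\big).
\]
Now let $r\downarrow0$, then $q\downarrow\Vu_{kl}$ and $\theta\uparrow\Theta$. This yields \eqref{balance}.
\end{proof}

The next lemma goes in the opposite direction. It is needed only for the sharpness result.

\begin{lemma}[trapping]\label{trap}
Let $\Theta>0$ and $\eps_{t+1}/\eps_t\to1$. Fix a decomposition at $y$ and an index $k$. Suppose that $\sum_na(n)e^{-q/\eps(n)}<\infty$ for some $0<q<\min_{l\ne k}\Vl_{kl}$. Then for small $r$, almost surely on $\{Y_n\to y\}$, the sequence $X_n$ does not visit both $O^r_k$ and $\bigcup_{l\ne k}O^r_l$ infinitely often.
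\end{lemma}
\begin{proof}
By (F2), for small $r$ every controlled solution from $O_k^{2r}$ to another $O_l^{2r}$ has action greater than $q$. Fix $R\in\mathbb N$. Take $T$ from Lemma \ref{excursion}, with radius $r/2$ and $\Delta=2$. By monotonicity of $\eps(n)$, the sum of $e^{-q/\eps_t}$ over integer $t$ is finite. Apply Lemma \ref{est}(ii) and the Borel--Cantelli lemma. Almost surely on $\{Y_n\to y,\ \sup_n|X_n|\le R\}$, we have $\dist(X^t,\Sigma_{q,T})<r/2$ for all large integers $t$.

Suppose that $X(s)\in O^r_k$ with $s\in[t,t+1)$ for such a $t$. Then $X$ meets no other $O^r_l$ during $[s,t+T]$. It does meet $O^r$, and hence $O^r_k$, during $[t+2,t+T]$. By induction it meets no other $O^r_l$ after time $s$.
\end{proof}

\subsection{Slower timescale recursion analysis}

\subsubsection{Preliminaries}

Let $\bar Y$ be the piecewise linear path that takes the value $Y_n$ at slower time $\sum_{k<n}b(k)$, extended by $Y_0$ to negative times. By (A2), (A7) and (A8), almost surely the $h^{(2)}_n$ are bounded and
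\begin{equation}\label{ybar}
\bar Y(t+s)=\bar Y(t)+\int_0^sh^{(2)}_{\sidx{t+s'}}\,ds'+o(1)\qquad(t\to\infty),
\end{equation}
uniformly for bounded $s$. Also $|Z_{n+1}-Z_n|\to0$ almost surely. For the Gaussian term this holds because $\sum_na(n)^2\eps(n)^2\,\EE|\xi_{n+1}|^4<\infty$.

\begin{lemma}[pathwise occupation]\label{path}
Let $y,R,\varphi,\kappa$ satisfy \eqref{test}, and take $\delta$ from Proposition \ref{occ}. Almost surely on $\{\sup_n|X_n|\le R\}$, for all $s_1<s_2$,
\[
\limsup_{t\to\infty}\int_{t+s_1}^{t+s_2}\varphi(X_{\sidx s})\,\one\{|Y_{\sidx s}-y|<\delta/2\}\,ds\le\kappa\,(s_2-s_1).
\]
\end{lemma}
\begin{proof}
There is $\gamma\in(0,1)$ with $\tau(t)\le\rho_t^{\gamma-1}$ for large $t$. If $\Theta=0$, take $\gamma=1/2$. Otherwise take $\theta'\in(\theta,\Theta)$, so that eventually $\rho_t\le e^{-\theta'/\eps_t}$, and put $\gamma=1-\theta/\theta'$.

Starting from a large faster time $t_0$, put $t_{i+1}=t_i+\tau(t_i)$. In slower time the window $[t_i,t_{i+1})$ has length $\ell_i=\int_{t_i}^{t_{i+1}}\rho_t\,dt\le\rho_{t_i}^\gamma\le1$. Since $\rho$ is non-increasing,
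\begin{equation}\label{rhovar}
\sum_i\big(\rho_{t_i}\tau(t_i)-\ell_i\big)\le\sum_i(\rho_{t_i}-\rho_{t_{i+1}})\,\rho_{t_i}^{\gamma-1}\le\int_0^1v^{\gamma-1}\,dv<\infty.
\end{equation}
If $t_i$ is not regular, then $1/\eps_t$ grows by more than one over the window, while $\ell_i\le e^{-\gamma\theta'/\eps_{t_i}}$. These windows therefore have finite total slower length and can be ignored.

For regular $t_i$ put $\Xi_i=\int_{t_i}^{\zeta(t_i)}\varphi(X(t))\rho_t\,dt$, and otherwise put $\Xi_i=0$. This variable is $\F_{[t_{i+1}]}$-measurable and lies in $[0,\|\varphi\|\ell_i]$. By Proposition \ref{occ},
\begin{equation}\label{ximean}
\EE[\Xi_i\mid\F_{[t_i]}]\le\kappa\,\rho_{t_i}\tau(t_i).
\end{equation}
The windows that start in the slower interval $[m,m+1)$ satisfy $\sum\ell_i^2\le2\rho(\sidx m)^\gamma$. Consider the partial sums of $\Xi_i-\EE[\Xi_i\mid\F_{[t_i]}]$ over these windows. By \eqref{azuma}, the probability that one of them exceeds a given $\eta>0$ in modulus is at most $2\exp(-c'\rho(\sidx m)^{-\gamma})=O(\rho(\sidx m)^p)$. This is summable, because $\sum_{m\ge1}\rho(\sidx m)^p\le\sum_nb(n)\rho(n)^p$. So almost surely these partial sums tend to zero as $m\to\infty$. By \eqref{rhovar} and \eqref{ximean}, the sum of the $\Xi_i$ over the windows that meet the slower interval $[t+s_1,t+s_2]$ is then at most $\kappa(s_2-s_1)+o(1)$.

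Finally, $e_n\to0$, and by \eqref{ybar} the oscillation of $Y$ over the $i$th window tends to zero. So on $\{\sup_n|X_n|\le R\}$, a late window in which $|Y-y|<\delta/2$ at some time is $\delta$-tame throughout. For such a window $\zeta(t_i)=t_{i+1}$, and if it is regular, its contribution to the integral is at most $\Xi_i$.
\end{proof}

\subsubsection{Main result: asymptotic pseudotrajectory}

\begin{theorem}[APT]\label{apt}
Assume (A1)--(A8), (B1) and (B2). Almost surely, every sequence $t_j\to\infty$ has a subsequence along which, on bounded intervals of $\R$,
\[
\bar Y(t_j+\cdot)\to y(\cdot)\ \text{ uniformly},\qquad ds\,\delta_{X_{\sidx{t_j+s}}}(dx)\to ds\,\nu_s(dx)\ \text{ weakly}.
\]
The path $y(\cdot)$ is Lipschitz, and for a.e.\ $s\in\R$,
\[
\nu_s\in\I_\Theta(y(s)),\qquad\dot y(s)\in\int\bar H_2(x,y(s))\,\nu_s(dx).
\]
In particular, $\bar Y$ is an asymptotic pseudotrajectory of DI \eqref{slowdi}: its shifts are relatively compact and all their limits at infinity are solutions.
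\end{theorem}
\begin{proof}
We first fix the null set. Let $R$ range over $\mathbb N$, $\varphi$ over a countable dense subset of the non-negative continuous functions on $B_R$, and $\kappa$ over the positive rationals. Let $\mathcal D(R,\varphi,\kappa)$ be the set of $y$ for which \eqref{test} holds. Each such $y$ comes with a number $\delta$ from Proposition \ref{occ}. By the Lindel\"of property, countably many of the open balls with center $y$ and radius $\delta/2$ cover $\mathcal D(R,\varphi,\kappa)$. Discard the null sets of Lemma \ref{path} for all these balls. Discard also those on which (A8), \eqref{ybar}, $|Z_{n+1}-Z_n|\to0$ or $m_2^g\to0$ fails.

Fix a remaining sample point, and an integer $R\ge\sup_n|X_n|$. Apply Lemma \ref{avg} with $i=2$ on the windows $[t_j-T,t_j+T]$, and diagonalize over $T\in\mathbb N$. Together with \eqref{ybar}, this gives the two convergences, with $\sigma_s=\nu_s\otimes\delta_{y(s)}$, and the inclusion for $\dot y(s)$.

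Let $O$ be one of the chosen balls for $(R,\varphi,\kappa)$. The function $\varphi(x)\one\{y\in O\}$ is lower semicontinuous, so Lemma \ref{path} gives
\[
\int_{s_1}^{s_2}\one\{y(s)\in O\}\int\varphi\,d\nu_s\,ds\le\kappa(s_2-s_1)\quad\text{for all }s_1<s_2.
\]
Differentiate, and use that there are only countably many triples and balls. For a.e.\ $s$ we obtain, simultaneously for all $\varphi$ and $\kappa$,
\begin{equation}\label{impl}
y(s)\in\mathcal D(R,\varphi,\kappa)\ \Longrightarrow\ \int\varphi\,d\nu_s\le\kappa.
\end{equation}
Suppose that $\nu_s\notin\I_\Theta(y(s))$ for such an $s$. By Lemma \ref{basic}(ii) and the Hahn--Banach theorem, a continuous function strictly separates $\nu_s$ from the measures in $\I_\Theta(y(s))$ carried by $B_R$. (If there are no such measures, take the constant function $1$.) After adding a constant and approximating, we obtain $\varphi$ and $\kappa$ in our countable families with $y(s)\in\mathcal D(R,\varphi,\kappa)$ and $\int\varphi\,d\nu_s>\kappa$. This contradicts \eqref{impl}.
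\end{proof}

\subsubsection{Characterization of limit sets}

Let $L(\bar Y)$ be the set of limit points of $\{Y_n\}$.

\begin{theorem}[limit set]\label{limitset}
Assume (A1)--(A8), (B1) and (B2). Almost surely the following hold.
\begin{itemize}
\item[(i)] $L(\bar Y)$ is non-empty, compact and internally chain transitive for DI \eqref{slowdi}.
\item[(ii)] $Y_n\to\mathcal Y$ for any set $\mathcal Y$ that contains the range of every bounded solution of \eqref{slowdi} defined on all of $\R$.
\item[(iii)] If a compact set $F\subset\R^d$ is disjoint from $\bigcup_{y\in L(\bar Y)}\lambda_\Theta(y)\times\{y\}$, then $\int_t^{t+1}\one\{Z_{\sidx s}\in F\}\,ds\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
The limit paths in Theorem \ref{apt} are solutions on $\R$ with values in $L(\bar Y)$, and one of them passes through each point of $L(\bar Y)$. This gives (ii). Part (iii) follows from the weak convergence in Theorem \ref{apt}, since $F$ is closed and has measure zero under every limit.

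For (i) we repeat the argument of \cite{bhs}, because $G_\Theta$ need not be Marchaud. The set is non-empty and compact by (A8). Let $p,p'\in L(\bar Y)$ and $\eta,T>0$. For all large $t$, the path $\bar Y(t+\cdot)$ is within $\eta/2$ of some limit path on $[0,2T]$. Choose large $t$ and $t'>t+T$ with $|\bar Y(t)-p|<\eta/2$ and $|\bar Y(t')-p'|<\eta/2$. Cut $[t,t']$ into intervals with lengths in $(T,2T]$, and on each of them replace $\bar Y$ by a nearby limit path. This produces the required chain.
\end{proof}

Without annealing, (B2) is not needed to recover the conclusion of \cite{yb}.

\begin{proposition}[no annealing]\label{noanneal}
Let $\eps\equiv0$, and assume only (A1)--(A8) and the attractor assumption. Almost surely, $\bar Y$ is an asymptotic pseudotrajectory of \eqref{olddi}. If $\mathcal Y$ is globally attracting for \eqref{olddi}, then $Z_n\to\bigcup_{y\in\mathcal Y}\lambda(y)\times\{y\}$.
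\end{proposition}
\begin{proof}
A globally attracting set of a Marchaud DI contains the range of every bounded solution $x(\cdot)$ on $\R$. Indeed, a limit of $x(t_j+\cdot)$ with $t_j\to-\infty$ is a solution, so it enters the open neighborhood on which the attraction is uniform. Hence $x(\cdot)$ visits that neighborhood at arbitrarily negative times, and each $x(t)$ is arbitrarily close to the attracting set.

Under (A1)--(A8), the limit set of $\{Z_n\}$ is compact and invariant for $\dot x\in\bar H_1(x,y)$, $\dot y=0$ \cite[Sec.~5.1]{yb}. So every limit point $(x,y)$ satisfies $x\in\lambda(y)$. By Lemma \ref{avg}, \eqref{ybar} and the second inclusion in Lemma \ref{basic}(iii), the limit paths of $\bar Y$ solve \eqref{olddi}. They are bounded on $\R$, and therefore lie in $\mathcal Y$.
\end{proof}

\section{Application: Constrained nonconvex optimization}\label{sec:app}

We revisit the application in \cite{yb}, without convexity. Let $S^{(1)}_n=S^{(2)}_n=S_n$ take values in a finite set. Suppose that the kernel has a unique stationary law $\mu$, the same for all $z$. A subscript $\mu$ denotes the average over $s$. The problem is
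\[
\min_x\ J_\mu(x)\quad\text{subject to}\quad C_\mu x=v_\mu,
\]
with matrices $C(s)$ and vectors $v(s)$. Each $J(\cdot,s)$ is assumed weakly convex and semialgebraic, with subgradients of at most linear growth. We measure nonconvexity by a number $B$ such that
\begin{equation}\label{gap}
J_0\le J_\mu\le J_0+B\quad\text{for some convex }J_0\text{ with }J_0(x)/|x|\to\infty\text{ as }|x|\to\infty.
\end{equation}
The Lagrangian is $L(x,y)=J_\mu(x)+\langle y,C_\mu x-v_\mu\rangle$. The dual function $Q(y)=\min_xL(x,y)$ is finite and concave. Evaluating it requires a global minimization. With the schedule \eqref{sched}, and noise satisfying (A6) and (B1), consider
\begin{subequations}\label{algo}
\begin{align}
Y_{n+1}&=Y_n+b(n)\big(C(S_n)X_n-v(S_n)\big),\\
X_{n+1}&\in X_n-a(n)\big(\partial J(X_n,S_n)+C(S_n)^TY_n-M^{(1)}_{n+1}\big)+\sqrt{a(n)\eps(n)}\,\xi_{n+1}.
\end{align}
\end{subequations}
As in \cite{yb}, stability is an assumption in general. The next lemma, proved in appendix \ref{app:stab}, verifies it in one class of problems.

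\begin{lemma}[stability]\label{stab}
Suppose that $C(s)=C$ is constant with full row rank. Suppose also that the sets $\partial J(x,s)-\mathsf Ax$ are uniformly bounded, for some symmetric positive definite matrix $\mathsf A$. Then \eqref{algo} satisfies (A8).
\end{lemma}

\subsection{Convergence to the dual optimum}

\begin{theorem}[dual convergence]\label{dual}
Suppose that (A8) holds and $\Theta=c(\beta-\alpha)>2B$. Then almost surely $Y_n\to\operatorname{argmax}Q$, and as $t\to\infty$,
\[
\int_t^{t+1}\big(C_\mu X_{\sidx s}-v_\mu\big)\,ds\to0,\qquad\int_t^{t+1}J_\mu(X_{\sidx s})\,ds\to\max Q.
\]
\end{theorem}
\begin{proof}
By the sum rule, $\bar H_1(x,y)=-\partial_xL(x,y)$. So Proposition \ref{grad} applies to $f=L(\cdot,y)$, for every $y$. By \eqref{gap}, $f\le f(x)+B$ on the segment from any point $x$ to a global minimizer. Hence $\barr(x)\le B<\Theta/2$ unless $x$ is a global minimizer. It follows that $\lambda_\Theta(y)\subseteq\operatorname{argmin}L(\cdot,y)$. For a minimizer $x$, the vector $C_\mu x-v_\mu$ is a supergradient of $Q$ at $y$. Thus $G_\Theta(y)$ is contained in the superdifferential $\partial Q(y)$.

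Let $(y(\cdot),\nu_\cdot)$ be a limit as in Theorem \ref{apt}. By the chain rule, $\frac d{ds}Q(y(s))=|\dot y(s)|^2$ a.e. Since $y(\cdot)$ is bounded, $\int_\R|\dot y|^2<\infty$. So there are $s_j\to-\infty$ with $\dot y(s_j)\in\partial Q(y(s_j))$, $\dot y(s_j)\to0$ and $y(s_j)\to y^*$. Then $0\in\partial Q(y^*)$. As $Q(y(\cdot))$ is non-decreasing, it equals $\max Q$ identically, and $\dot y=0$ a.e. This proves the first claim.

It also gives $\int(C_\mu x-v_\mu)\,\nu_s(dx)=0$ for a.e.\ $s$. Hence $\int J_\mu\,d\nu_s=\int L(x,y(s))\,\nu_s(dx)=\max Q$. These identities hold for every limit, which proves the remaining claims.
\end{proof}

By weak duality, no law on $\R^{d_1}$ that meets the constraint in mean has expected cost below $\max Q$. The time averages of the faster iterate therefore attain the optimal value among randomized decisions. If there is a duality gap, this value is smaller than that of the original problem.

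\subsection{Sharpness of the threshold}\label{sec:sharp}

Let $d_1=d_2=1$, with no Markov noise and with the constraint $x=0$. Take the $C^1$ double well
\[
J(x)=\begin{cases}\frac14-\frac12x^2,&|x|\le\frac12,\\[2pt]\frac12(|x|-1)^2,&|x|\ge\frac12.\end{cases}
\]
Then \eqref{gap} holds with $J_0(x)=\frac12((|x|-1)^+)^2$ and $B=1/4$, and (A8) holds by Lemma \ref{stab}. The dual function $Q(y)=-|y|-y^2/2$ has the unique maximizer $0$. For $|y|\le1/2$, the critical points of $L(\cdot,y)$ are $-1-y$, $y$ and $1-y$. The first is negative and the last is positive. So every $y\in[-\frac12,\frac12]$ is an equilibrium of \eqref{olddi}, and also of the DI of \cite{borkar25}.

\begin{theorem}[exact threshold]\label{sharp}
In this example, almost surely,
\[
\limsup_n|Y_n|\le y_\Theta:=\Big(\tfrac12-\sqrt{\Theta/2}\Big)^+.
\]
If $\beta=1$, then $\PP(Y_n\to0)=1$ for $\Theta\ge1/2$, and $\PP(Y_n\to0)=0$ for $0<\Theta<1/2$.
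\end{theorem}
\begin{proof}
Let $y>0$. The global minimizer of $L(\cdot,y)$ is $-1-y$, and for $y>1/2$ there is no other critical point. For $y\le1/2$, the point $y$ has barrier $0$, and the point $1-y$ has barrier
\[
L(y,y)-L(1-y,y)=\big(\tfrac12-y\big)^2.
\]
By Proposition \ref{grad}, $G_\Theta(y)\subseteq\{-1-y\}$ for $y>y_\Theta$. A solution on $\R$ that ever exceeds $y_\Theta$ is therefore unbounded in negative time. By symmetry and Theorem \ref{limitset}(ii), $\limsup_n|Y_n|\le y_\Theta$. For $\Theta\ge1/2$ this means $Y_n\to0$.

Now let $\beta=1$ and $0<\Theta<1/2$. On $\{Y_n\to0\}$, Theorem \ref{apt} and Proposition \ref{grad} show that the limits $\nu_s$ are carried by $\{-1,1\}$ and have mean $\dot y(s)=0$. So $X_n$ visits every neighborhood of $1$ and every neighborhood of $-1$ infinitely often.

Consider the decomposition $\{-1\},\{0\},\{1\}$ at $y=0$. A path from $1$ to either of the other two points meets $0$. By \eqref{reverse}, its action is at least $2(J(0)-J(1))=1/2$. Choose $q\in(\Theta,1/2)$. Since $\Theta=c(1-\alpha)$,
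\[
\sum_na(n)e^{-q/\eps(n)}=\sum_n(n+2)^{-\alpha-q/c}<\infty.
\]
Also $\eps_{t+1}/\eps_t\to1$, because a unit of faster time at index $n$ takes $O(n^\alpha)$ steps. By Lemma \ref{trap}, the repeated visits just described have probability zero on $\{Y_n\to0\}$. Hence $\PP(Y_n\to0)=0$.
\end{proof}

Here $2B=1/2$. So the factor $2$ in Theorem \ref{dual} cannot be lowered, and Theorem \ref{apt} becomes false if $G_\Theta$ is replaced by $G_{(1+\eta)\Theta}$ for any fixed $\eta>0$.

\section{Conclusions and directions for future work}

When the faster recursion is annealed, the single number $\Theta$ bounds which of its limit sets can influence the slower recursion. This holds for set-valued drifts and for Markov noise with several stationary laws, and it needs no global attractor. The following questions are not settled here.
\begin{itemize}
\item[(1)] When several classes are selected, \eqref{slowdi} allows all their mixtures. One expects a finer limit with hysteresis, in which the faster iterate stays in a well until the depth of that well falls to $\Theta$.
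\item[(2)] Sharpness was proved for $b(n)$ of order $1/n$. We have not determined the exact threshold for $\beta<1$, or whether the test \eqref{balance} is optimal when $\Vl\ne\Vu$.
\item[(3)] Cooling that is slower than logarithmic may violate (A8). Treating it would require tightness of occupation measures in place of boundedness.
\end{itemize}

\appendix

\section{Proof of Lemma \ref{avg}}\label{app:avg}

We drop the index $i$, and write $c(k)$ for the relevant step size. Let $\gamma_j$ be the image of Lebesgue measure on $[0,T]$ under $s\mapsto(s,Z_{k_j(s)},S_{k_j(s)},h_{k_j(s)})$. These measures live on a common compact set. So a subsequence converges weakly to some $ds\,\gamma_s(dz,d\varsigma,dh)$. Let $\sigma_s$ be the $z$-marginal of $\gamma_s$, and let $\bar h(s)=\int h\,d\gamma_s$. The two stated convergences follow. The second is uniform because the integrals are uniformly Lipschitz.

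Fix $g\in\mathcal G$ and $T'\le T$, and consider
\[
\sum_{k=k_j(0)}^{k_j(T')-1}c(k)\big(g(Z_k,S_{k+1})-g(Z_k,S_k)\big).
\]
Replacing $g(Z_k,S_{k+1})$ by $g(Z_{k+1},S_{k+1})$ changes this sum by $o(1)$, since $g$ is Lipschitz. By summation by parts and monotonicity of $c$, the new sum is at most $2\|g\|\,c(k_j(0))$ in modulus. As $m^g(t_j,T)\to0$ and $\Pi g$ is continuous, we obtain
\[
\int_0^{T'}\!\!\int(\Pi g-g)\,d\gamma_s\,ds=0.
\]
So for a.e.\ $s$ we have $\int\Pi g\,d\gamma_s=\int g\,d\gamma_s$ for all $g\in\mathcal G$, and then for all $g\in C_0$. Fix such an $s$. By uniqueness of disintegration, the conditional law of $\varsigma$ given $z$ is stationary for $\Pi(z,\cdot)$, for $\sigma_s$-a.e.\ $z$.

The graph of $H$ is closed, so for a.e.\ $s$ the measure $\gamma_s$ is carried by it. The values of $H$ are compact and convex, so the conditional mean of $h$ given $(z,\varsigma)$ lies in $H(z,\varsigma)$. Hence the conditional mean of $h$ given $z$ lies in $\bar H(z)$. Integrating against $\sigma_s$ completes the proof.\qed

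\section{Proof of Lemma \ref{stab}}\label{app:stab}

Let $e'_0=0$ and $e'_{n+1}=(1-a(n))e'_n+\sqrt{a(n)\eps(n)}\,\xi_{n+1}$. Each coordinate of $e'_n$ is a centered Gaussian variable, whose variance $\sigma_n^2$ satisfies $\sigma^2_{n+1}\le(1-a(n))\sigma_n^2+a(n)\eps(n)$. For the schedule \eqref{sched}, $\eps(n)/\eps(n+1)=1+o(a(n))$. Induction then gives $\sigma_n^2=O(1/\log n)$. By the Gaussian tail bound and the Borel--Cantelli lemma, $\sup_n|e'_n|<\infty$ almost surely.

Fix a sample point at which $e_n$ and $e'_n$ are bounded. Put $P_n=X_n-e_n-e'_n+\mathsf A^{-1}C^TY_n$. With constants depending on the sample point, \eqref{algo} becomes
\begin{align*}
Y_{n+1}&=Y_n-b(n)\,C\mathsf A^{-1}C^TY_n+O\big(b(n)(1+|P_n|)\big),\\
P_{n+1}&=P_n-a(n)\,\mathsf AP_n+O(a(n))+O\big(b(n)(1+|P_n|+|Y_n|)\big).
\end{align*}
Both $\mathsf A$ and $C\mathsf A^{-1}C^T$ are positive definite. So there are $\gamma,K>0$ such that, for large $n$,
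\begin{align*}
|Y_{n+1}|&\le(1-\gamma b(n))|Y_n|+Kb(n)(1+|P_n|),\\
|P_{n+1}|&\le(1-\gamma a(n))|P_n|+Ka(n)+Kb(n)|Y_n|.
\end{align*}
Choose $n_0$ such that these bounds hold, $\gamma a(n)\le1$ and $\rho(n)\le\min(1,\gamma^2/(4K^2))$ for $n\ge n_0$. For any $D\ge\max(1,2K/\gamma)$, the set $\{|P|\le D,\ |Y|\le2KD/\gamma\}$ is then preserved by every step from $n_0$ on. For large $D$ it contains $(P_{n_0},Y_{n_0})$. Hence $P_n$, $Y_n$ and $X_n$ are bounded.\qed

\end{document}
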